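# Tight mean–MAD tail probability bounds for sums of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos, Brekelmans, van Eekelen, den Hertog and van Leeuwaarden determined the largest tail probability of one random variable with given support, mean and mean absolute deviation (MAD). We extend their theorem to sums of $n$ variables. For independent nonnegative summands with arbitrary means and MADs, we find the exact worst-case tail probability once the threshold exceeds the expected sum by 40 times the largest mean. This margin does not depend on $n$ and is of the optimal order. In this range the result also sharpens the recently proved inequality of Samuels, which uses only the means. For arbitrarily dependent summands with common parameters, we give tight upper and lower bounds in closed form at every threshold.

*Keywords:* Chebyshev inequality, mean absolute deviation, Samuels' inequality, chance constraints

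## 1 Introduction

A Chebyshev-type inequality bounds a tail probability uniformly over an ambiguity set of distributions. Let $\mathcal P_{(\mu,b,d)}$ be the set of distributions on $[0,b]$ with mean $\mu$ and MAD $\mathbb E|X-\mu|=d$. The main theorem of Roos et al. (2022) states that

$$
\sup_{\mathbb P\in\mathcal P_{(\mu,b,d)}}\mathbb P(X\ge t)=
\begin{cases}
1,& t\in[0,\tau_1],\\
\frac{\mu}{t}-\frac{d(b-t)}{2t(b-\mu)},& t\in[\tau_1,\mu],\\
1-\frac{d}{2\mu},& t\in[\mu,\tau_2],\\
\frac{d}{2(t-\mu)},& t\in[\tau_2,b],
\end{cases}\tag{1}
$$

where $\tau_1=\mu-\frac{d(b-\mu)}{2(b-\mu)-d}$ and $\tau_2=\frac{2\mu^2}{2\mu-d}$.

In insurance and capacity planning the quantity of interest is usually a sum $S=X_1+\dots+X_n$, while the available information concerns the summands. Roos et al. treat $S$ as a single variable and bound its MAD. The resulting inequality need not be tight, with or without independence. Under independence the extremal problem is no longer a linear program, so the duality argument behind (1) does not apply. Even when only the means are given, this problem is Samuels' (1966) conjecture, which was open until Ling (2026).

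*Outline and contributions.* Section 2.1 contains our main result, the tight bound for independent summands, and shows that the worst case is unique for $n\ge2$. Section 2.2 solves the problem for dependent summands with common parameters, and its case $n=1$ is all of (1). Sections 2.3 and 2.4 compare the results with earlier work. Section 3 applies them to a chance constraint.

## 2 Tail probability bounds for sums

We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$.

### 2.1 Tight bounds under independence

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent and nonnegative, with $\mathbb EX_i=\mu_i$ and $\mathbb E|X_i-\mu_i|\le d_i$, where $0<d_i<2\mu_i$. Suppose that*

$$s:=t-\sum_i\mu_i\ \ge\ 40\max_i\mu_i .$$

*Let $T\ge s$ be the unique solution of*

$$
T=s+\sum_i c_i,\qquad c_i=\min\Big\{\mu_i,\ \frac{d_i}{1+\sqrt{1-2d_i/T}}\Big\}.\tag{2}
$$

*Then*

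$$
\mathbb P(S\ge t)\le 1-\prod_{i=1}^n\Big(1-\frac{c_i}{T}\Big).\tag{3}
$$

*Equality holds for*

$$X_i=\mu_i-c_i+TB_i,\qquad B_i\sim\mathrm{Bernoulli}(c_i/T)\ \text{independent}.\tag{4}$$

*These variables take values in $[0,t]$. The MAD of $X_i$ in (4) is exactly $d_i$ if $d_i\le2\mu_i(1-\mu_i/T)$, in particular if $d_i\le1.95\mu_i$.*

Thus (3) holds for independent variables with distributions in $\mathcal P_{(\mu_i,b_i,d_i)}$. It is tight over these sets when $d_i\le1.95\mu_i$ and $b_i\ge\mu_i-c_i+T$ for all $i$. The latter condition holds if $t\le b_i$, as in (1).

We need three lemmas, proved in the appendix. In the first two, $Z=z-\sum_jN_j$, where the $N_j$ are independent and finitely supported, with $\mathbb EN_j=0$ and $N_j\ge-1$. Lemma 1 is not new: it is a weakened form of Corollary 1.4 of Han and Nie (2026).

**Lemma 1.** *If $z>1$ and $R=\mathbb E[Z\mid Z>0]$, then $-\log\mathbb P(Z>0)\le (R-z)/(R-1)$.*

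**Lemma 2.** *If $\alpha\ge0$, $\beta\ge\max\{\alpha+1,z\}$ and $\alpha\beta\ge\operatorname{Var}Z$, then $\mathbb EZ^+\le(\alpha+\beta)\,\mathbb P(Z>0)$.*

**Lemma 3.** *If $V$ is a sum of independent $[0,1]$-valued variables, $\nu=\mathbb EV$ and $s>2$, then $\mathbb E(s+V)^{-2}\le1/((s+\nu-1)(s+\nu-2))$.*

*Proof of Theorem 1.* The second entry of the minimum in (2) is the smaller root of $2c(1-c/T)=d_i$. It is at least $d_i/2$, and it is continuous and decreasing in $T$. Hence $T$ exists and is unique.

The variables (4) have mean $\mu_i$ and MAD $2c_i(1-c_i/T)\le d_i$, with equality under the stated condition. Their upper value is $t-\sum_{j\ne i}(\mu_j-c_j)\le t$. Their sum reaches $t$ exactly when some $B_i=1$, which gives equality in (3).

It remains to prove (3). By the Richter–Rogosinski theorem, the expectations of finitely many integrable functions can be reproduced by a finitely supported law on the same set (Rogosinski, 1958). Apply this to each $X_i$ in turn, preserving its mean, its MAD and $\mathbb P(S\ge t)$. We may therefore assume finite supports.

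Scale so that $\max_i\mu_i=1$, and hence $T\ge s\ge40$. Put

$$Y_i=X_i-\mu_i,\quad Z=s-\sum_iY_i,\quad F=\mathbb P(Z>0),\quad R=\mathbb E[Z\mid Z>0],$$

$$p_i=c_i/T,\quad \Phi=\prod_i(1-p_i),\quad \bar c=\sum_ic_i=T-s,\quad u=0.6\,T .$$

Note that $Y_i\ge-1$ and $\mathbb EY_i^+=\mathbb EY_i^-\le c_i\le1$. We assume $F\le\Phi$ and show that $F=\Phi$.

**Step 1: values of $Y_i$ in $(0,u]$ carry little mean.** Lemma 1 gives

$$1-\frac sT=\sum_ip_i\le-\log F\le1-\frac{s-1}{R-1}.$$

Hence $F\ge1/e$ and $R-1\ge T-T/s$. In particular,

$$R-1-u\ge0.375\,T,\qquad R(T-R)\le T\bar c/s .$$

Let $g_i(y)=\mathbb E(Z+Y_i-y)^+$, so that $\mathbb E[Z^+\mid Y_i]=g_i(Y_i)$. This function is nonnegative, convex and 1-Lipschitz. By Jensen's inequality, $g_i(y)\le g_i(0)+1\le FR+1$ on $[-1,0]$. For $y\le u$ we also have

$$g_i(y)\ge\mathbb E[Z-1-u;\,Z>0]=F(R-1-u).$$

Since $T-Z=\sum_i(c_i+Y_i)$ and $\mathbb E[(Z^+)^2]\ge FR^2$,

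$$
\begin{aligned}
FR(T-R)&\ge\mathbb E[Z^+(T-Z)]=\sum_i\big(c_iFR+\mathbb E[Y_ig_i(Y_i)]\big)\\
&\ge\sum_i\Big(FR\,(c_i-\mathbb EY_i^+)+F(R-1-u)\,\mathbb E[Y_i;\,0<Y_i\le u]\Big)-\bar c\\
&\ge F(R-1-u)\,\Delta-\bar c,
\end{aligned}
$$

where $\Delta=\sum_i(c_i-\mathbb E[Y_i;\,Y_i>u])\ge0$. With $x=\bar c/T$ this yields

$$0.375\,T\Delta\le\frac{T\bar c}{s}+e\bar c=\frac{T^2}{s}\big(x+ex(1-x)\big)\le\frac{T^2}{40}\cdot\frac{(1+e)^2}{4e}\le0.032\,T^2 .$$

So $\Delta\le0.0854\,T$.

**Step 2: truncation.** Let $q_i=\mathbb P(Y_i>u)$. Let the $W_i$ be independent, with $W_i$ distributed as $Y_i$ given $Y_i\le u$. Define

$$a_i=-\mathbb EW_i\in[0,1],\qquad m=\sum_i\mathbb EW_i^+,$$

$$T_0=s+\sum_ia_i,\qquad T_1=T_0+m=s+\sum_i\mathbb EW_i^- .$$

From $uq_i\le\mathbb E[Y_i;\,Y_i>u]=(1-q_i)a_i$ we get $1/(1-q_i)\le1+1/u\le25/24$. Also $\bar c\le T^2/(4s)\le T^2/160$. Therefore

$$
m\le\tfrac{25}{24}\Delta\le0.089\,T,\qquad T_0\ge T-\Delta\ge0.914\,T,\qquad T_1\le T+\bar c/u\le1.011\,T.\tag{5}
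$$

Since $W_i^2\le W_i^-+uW_i^+$,

$$\sum_i\operatorname{Var}W_i\le\tfrac{25}{24}\bar c+um\le0.06\,T^2.\tag{6}$$

**Step 3: no summand exceeds $u$.** Put $Z_0=s-\sum_iW_i$, $F_0=\mathbb P(Z_0>0)$ and $R_0=\mathbb E[Z_0\mid Z_0>0]$. Let $U=\sum_iW_i^+$ and $V=\sum_iW_i^-$.

On the event $W_i^+W_j^+>0$, the sum $V$ equals $V_{ij}=\sum_{k\notin\{i,j\}}W_k^-$. This variable is independent of $(W_i,W_j)$ and satisfies $s+\mathbb EV_{ij}\ge T_1-2$. By Lemma 3,

$$
1-F_0\le\mathbb E\frac{U^2}{(s+V)^2}=\sum_{i,j}\mathbb E[W_i^+W_j^+]\;\mathbb E(s+V_{ij})^{-2}\le\frac{m(u+m)}{(T_1-3)(T_1-4)} .
$$

The last denominator is at least $0.8325\,T_1^2$, because $T_1\ge40$. By (5), $(u+m)/T_1\le0.689/1.003$ and $m/T_1\le0.089$. Hence $1-F_0\le0.826\,m/T_1\le0.074$, and

$$-\log F_0\le(1-F_0)/F_0\le0.9\,m/T_1 .$$

Define $\ell\ge0$ by

$$-\log F_0=\frac{\ell}{T_0+\ell-1}.$$

The right side increases with $\ell$, so the preceding estimate gives $\ell\le0.9m$. Lemma 1 with $N_i=W_i+a_i$ and $z=T_0$ gives $\ell\le R_0-T_0$. Setting $r=\min\{T_0+\ell,T\}$, we have

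$$
\ell\le0.9m,\qquad\max\{40,\,0.914\,T\}\le r\le\min\{T,R_0\},\qquad-\log F_0\le\frac{\ell}{r-1}.\tag{7}
$$

**Step 4: exactly one summand exceeds $u$.** Let

$$Z_{i,y}=s-y-\sum_{j\ne i}W_j,\qquad f_i(y)=\mathbb P(Z_{i,y}>0),\qquad G_i(y)=\mathbb EZ_{i,y}^+ .$$

The function $f_i$ is nonincreasing, and $G_i(y')-G_i(y)\le(y-y')f_i(y')$ for $y'\le y$. For $y>u$ it follows that

$$
\begin{aligned}
G_i(W_i)-G_i(y)&\le(u-W_i)f_i(W_i)+(y-u)f_i(u)\\
&\le(u+1)\big(f_i(W_i)-f_i(u)\big)+(y-W_i)f_i(u).
\end{aligned}
$$

Take expectations, using $\mathbb Ef_i(W_i)=F_0\ge f_i(u)$ and $\mathbb EG_i(W_i)=F_0R_0\ge F_0r$. This gives

$$G_i(y)\ge F_0\big(r-\max\{u+1,\ y+a_i\}\big).$$

Since $r-u\ge0.314\,T\ge12.5$, we have $r-u-1\ge0.92(r-u)$. Therefore $G_i(y)\ge0.92\,F_0\,(r-y-a_i)^+$.

By (5), $\mathbb EZ_{i,y}\le T_0-u\le0.411\,T$. By (6), Lemma 2 applies with $\alpha=0.149\,T$ and $\beta=0.411\,T$. As $0.92\cdot0.914/0.56>3/2$, we obtain

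$$f_i(y)\ge\frac{G_i(y)}{0.56\,T}\ge\frac32F_0\Big(1-\frac{y+a_i}{r}\Big)^+\qquad(y>u).$$

Let $\xi_i=\mathbb E\big[(1-(Y_i+a_i)/r)^+;\,Y_i>u\big]$ and $\xi=\sum_i\xi_i$. Counting only outcomes with at most one $Y_i>u$,

$$
F\ge\Big(F_0+\sum_i\mathbb E[f_i(Y_i);\,Y_i>u]\Big)\prod_j(1-q_j)\ge F_0\big(1+\tfrac32\xi\big)\prod_j(1-q_j).\tag{8}
$$

We record two facts about $\xi$. First, $\mathbb E[Y_i+a_i;\,Y_i>u]=a_i$, so

$$q_i\le\xi_i+a_i/r.\tag{9}$$

Second, $r\le T$ and $q_i\le c_i/u$ give $\xi\le0.4\,\bar c/u=\frac23(1-s/T)$. Using $\log(1+v)\ge v/(1+v/2)$ for $v\ge0$,

$$\log\big(1+\tfrac32\xi\big)\ge\frac{3\xi}{3-s/T}\ge\xi+\frac{s\xi}{3T}.\tag{10}$$

**Step 5: comparison with $\Phi$.** Put

$$D_i=\frac{(q_i-p_i)^+}{1-q_i},\qquad D=\sum_iD_i,\qquad\omega=\frac Tr-1\ge0 .$$

We claim that

$$a_i\le\mathbb EW_i^-\le c_i+D_i.\tag{11}$$

This is clear if $c_i=\mu_i$. Otherwise it follows from the MAD constraint, which reads $(1-q_i)\mathbb EW_i^-\le d_i/2=c_i(1-p_i)$.

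Summing (11) gives $T_0+m\le T+D$. Together with $\ell\le0.9m$, this implies

$$T_0+\ell-r\le D,\qquad\ell\le9(m-\ell)\le9(D+r\omega).\tag{12}$$

By (9) and (11), $(1-q_i)D_i\le\xi_i+D_i/r+p_i\omega$. Since $1-q_i-1/r\ge0.935$ and $\sum_ip_i\le1$,

$$D\le1.1\,(\xi+\omega).\tag{13}$$

Also, because $q_i\le1/u$,

$$\log\frac{1-p_i}{1-q_i}\le\frac{q_i-p_i}{1-q_i}\le q_i-p_i+\frac{D_i}{u}.$$

Combining this with (7)–(10),

$$
\begin{aligned}
\log\frac\Phi F&\le\frac{\ell}{r-1}+\frac{T_0-s}{r}-\Big(1-\frac sT\Big)+\frac Du-\frac{s\xi}{3T}\\
&=\frac{\ell}{r(r-1)}+\frac{T_0+\ell-r}{r}+\frac Du-\frac{s\omega}{T}-\frac{s\xi}{3T}.
\end{aligned}
$$

By (7), $r\ge40$, $T/r\le1.1$ and $T/(r-1)\le1.13$. So (12), (13) and $s\ge40$ give

$$T\log\frac\Phi F\le3.1D+10.2\,\omega-s\omega-\frac{s\xi}3\le-9\xi-26\,\omega\le0.\tag{14}$$

Hence $F=\Phi$, which proves (3). ∎

For one variable, Roos et al. found infinitely many worst-case distributions when $t>\tau_2$. A second independent summand removes this freedom.

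**Proposition 1.** *If $n\ge2$, equality in (3) holds only for the distributions (4).*

*Proof.* The reduction to finite supports can also preserve each probability $\mathbb P(Y_i\notin\{-c_i,T-c_i\})$, so we may assume finite supports.

If $F=\Phi$, then (14) gives $\xi=\omega=0$, and (12) and (13) give $D=\ell=0$. Thus $F_0=1$, $q_i\le p_i$ and $T_0\ge T$. By (11), $a_i=c_i$ for all $i$. Now (8) forces $q_i=p_i>0$, and $f_i(Y_i)=0$ on $\{Y_i>u\}$.

On that event $Y_i+c_i\ge T$, because $\xi_i=0$. Its conditional mean is $c_i/p_i=T$, so $Y_i=T-c_i$ there. Consequently $Z_{i,T-c_i}=-\sum_{j\ne i}(W_j+c_j)$ is almost surely nonpositive. It has mean zero, so it vanishes, and independence gives $W_j=-c_j$ for all $j\ne i$. Since $i$ is arbitrary and $n\ge2$, the claim follows. ∎

For common parameters we obtain the $n$-variable form of the last two branches of (1).

**Corollary 1.** *Let $d>0$, and let the $X_i$ range over independent variables with distributions in a nonempty set $\mathcal P_{(\mu,b,d)}$, where $b=\infty$ is allowed. Then*

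$$
\sup\mathbb P(S\ge t)=
\begin{cases}
1-\big(\frac{d}{2\mu}\big)^n,& n\mu\le t\le\tau_2,\\[2pt]
1-(1-p)^n,& t\ge\max\{\tau_2,(n+40)\mu\}\ \text{ and }\ b\ge\mu+\frac d{2p},
\end{cases}
$$

*where, with $s=t-n\mu$,*

$$p=\frac{d}{s+nd/2+\sqrt{(s+nd/2)^2-2sd}} .$$

*Proof.* We have $d/2=\mathbb E(\mu-X_i)^+\le\mu\,\mathbb P(X_i<\mu)$. This gives the first upper bound, which is attained by the law on $\{0,\tau_2\}$ with mean $\mu$.

In the second case, the minimum in (2) is attained by its second entry. Otherwise $T=t$ and $d>2\mu(1-\mu/t)$, which means $t<\tau_2$. So $p=c_i/T$ satisfies $Tp(1-p)=d/2$ and $T(1-np)=s$, and hence

$$s=\frac d2\Big(\frac1p-\frac{n-1}{1-p}\Big).\tag{15}$$

The only root of (15) in $(0,1)$ is the stated $p$. The upper value in (4) is $\mu+d/(2p)$. ∎

The constant 40 in Theorem 1 is not optimized, but it cannot be replaced by 1. Take $n=2$, $\mu_i=1$, $d_i=2/3$ and $t=3$. The right side of (3) is $0.410\ldots$, while variables on $\{0,3/2\}$ with these parameters give $\mathbb P(S\ge3)=4/9$.

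### 2.2 Tight upper and lower bounds under arbitrary dependence

**Theorem 2.** *Let $0<\mu<b<\infty$, $0\le d\le2\mu(b-\mu)/b$ and $0<t\le nb$. Write $t=(k-1)b+\theta$, with $k$ an integer and $\theta\in(0,b]$. Over all joint distributions with marginals in $\mathcal P_{(\mu,b,d)}$,*

$$
\max\mathbb P(S\ge t)=\min\Big\{1,\ \frac{n\mu}t,\ \frac{nd}{2(t-n\mu)},\ \frac nk\,\kappa\Big\},\qquad
\kappa=\begin{cases}\frac\mu\theta-\frac{d(b-\theta)}{2\theta(b-\mu)},&\theta\le\mu,\\ 1-\frac d{2\mu},&\theta\ge\mu,\end{cases}\tag{16}
$$

*where the third term is omitted if $t\le n\mu$.*

*Proof.* Let $\phi$ be linear on $[0,\mu]$ and on $[\mu,b]$, with $\phi(0)=0$, $\phi(\mu)=\max\{1,\mu/\theta\}$ and $\phi(b)=1$. It is one of the majorants of Roos et al., taken at threshold $\theta$. It is concave and nonnegative, with $\phi(\theta)=1$ and $\mathbb E\phi(X_i)=\kappa$. On the cube $[0,b]^n$ define

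$$L_1=\sum_i(x_i-\mu)^+,\qquad L_2=\sum_i(\mu-x_i)^+,\qquad L_3=n-\frac{L_1}{b-\mu}-\frac{L_2}\mu,$$

$$L_4=\sum_ix_i,\qquad L_5=\sum_i\phi(x_i).$$

Each has minimum 0 on the cube. On the polytope $A=\{x\in[0,b]^n:\sum_ix_i\ge t\}$ their minima are

$$(\lambda_1,\dots,\lambda_5)=\big((t-n\mu)^+,\,0,\,0,\,t,\,k\big).$$

For $L_5$ this follows from concavity, since every vertex of $A$ has at least $k$ coordinates in $\{\theta,b\}$. Markov's inequality for $L_1$, $L_4$ and $L_5$ gives the upper bound in (16).

For attainment, note that all five functions are affine in $(L_1,L_2)$, so we may regard them as affine functions on the plane. Let

$$C_0=\{L_1,L_2,L_3\ge0\},\qquad C_1=C_0\cap\{L_4\ge t,\ L_5\ge k\}.$$

The vertices of the triangle $C_0$ are the images of the constant vectors $0$, $\mu$ and $b$.

We claim that every vertex of $C_1$ is the image of a point of the cube, and hence of a point of $A$. Points of $C_0$ with $L_1=0$ or $L_2=0$ are images of constant vectors. Any other vertex is the unique intersection point of one of the following pairs of lines.

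- The lines $L_3=0$ and $L_5=k$ meet at the image of $(b,\dots,b,0,\dots,0)$, with $k$ entries $b$.
- The lines $L_4=t$ and $L_5=k$ meet at the image of $(b,\dots,b,\theta,0,\dots,0)$, with $k-1$ initial entries $b$.
- On $L_3=0$ we have $L_5=L_4/b$. So the lines $L_3=0$ and $L_4=t$ meet in $C_1$ only if $t=kb$, and then they meet at the first point.

This proves the claim.

Let $p$ be the minimum in (16). In the plane, every edge normal of a Minkowski sum is an edge normal of a summand, where a segment counts as having two edges. Hence

$$pC_1+(1-p)C_0=\{L_j\ge p\lambda_j,\ j=1,\dots,5\}.$$

The point $(nd/2,nd/2)$ satisfies these five inequalities, by the choice of $p$ and the bound on $d$. So there is a random vector in the cube that lies in $A$ with probability at least $p$ and has $\mathbb EL_1=\mathbb EL_2=nd/2$. After a uniformly random permutation of its coordinates, every marginal has mean $\mu$ and MAD $d$. ∎

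Reflection gives the tight lower bound. For $0\le t<nb$, the minimum of $\mathbb P(S>t)$ is one minus (16), evaluated with $b-\mu$ and $nb-t$ in place of $\mu$ and $t$.

### 2.3 Comparison with existing bounds

For common parameters, the bound for sums in Roos et al. (Section 4.1 of the arXiv version, with $nd$ bounding the MAD of $S$) consists of the first three terms of (16). The fourth term can be strictly smaller. For $n=2$, $b=1$, $\mu=0.5$, $d=0.4$ and $t=1.5$, it lowers the bound from $2/3$ to the exact value $0.6$.

For independent nonnegative variables with mean $\mu$ and $t\ge(n+1)\mu$, Samuels' inequality reads $\mathbb P(S\ge t)\le1-(1-\mu/t)^n$. One can also bring in the MAD by applying it to the variables $(X_i-\mu)^+$ at threshold $t-n\mu$. The table compares these bounds for $n=100$, $\mu=1$, $d=1/2$ and $b=\infty$.

| Bound | $t=150$ | $t=200$ | $t=300$ |
|---|---|---|---|
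| Roos et al. | 0.500 | 0.250 | 0.125 |
| Samuels, applied to $X_i$ | 0.488 | 0.394 | 0.284 |
| Samuels, applied to $(X_i-\mu)^+$ | 0.394 | 0.221 | 0.118 |
| Corollary 1 (exact) | 0.284 | 0.182 | 0.105 |

### 2.4 Prior work on tail bounds for sums

Ben-Tal and Hochman (1972) found tight mean–MAD bounds for expectations of convex functions of independent variables. Postek et al. (2018) used them for safe approximations of chance constraints. Ghosal and Wiesemann (2020) study dependent sums when the marginal dispersions are only bounded from above. The fourth term in (16) arises from knowing the MAD exactly. At the largest feasible $d$, Theorem 2 reduces to Rüger's (1978) bound for the probability that at least $k$ of $n$ equally likely events occur. Kleer et al. (2024) consider other dispersion measures for a single variable.

With only the means given, Feige's (2006) conjecture was proved by Fu et al. (2026) and by Nie and Wei (2026). Ling (2026) proved Samuels' conjecture, and Han and Nie (2026) simplified and refined his argument. Their refinement enters our proof through Lemma 1. It does not involve the MAD. The new part of our proof is the stability estimate of Step 1, together with the exact comparison in Steps 3–5. The techniques of truncation, first passage and size biasing used along the way are classical.

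## 3 An ambiguous chance constraint

Suppose a capacity $t$ must satisfy $\mathbb P(S\ge t)\le\epsilon$ for all independent demands with distributions in $\mathcal P_{(\mu,\infty,d)}$, where $0<d<2\mu$ and $0<\epsilon<1$.

**Corollary 2.** *Let $p_\epsilon=1-(1-\epsilon)^{1/n}$. A capacity $t\ge\max\{\tau_2,(n+40)\mu\}$ is feasible if and only if*

$$t\ge n\mu+\frac d2\Big(\frac1{p_\epsilon}-\frac{n-1}{1-p_\epsilon}\Big).$$

*Proof.* By Corollary 1, feasibility means $p\le p_\epsilon$. The right side of (15) is strictly decreasing in $p$. ∎

For the parameters of the table and $\epsilon=0.1$, the required reserve above the mean is about $212.6$. The bound of Roos et al. requires $250$.

## 4 Conclusion and outlook

The mean–MAD tail bound extends to sums in explicit and tight form, both with and without independence. Three cases are not settled here:

- independent sums at thresholds below $\sum_i\mu_i+40\max_i\mu_i$, apart from the first case of Corollary 1;
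- independent sums whose supports or exact MADs exclude the distributions (4), where (3) remains valid but need not be tight;
- dependent sums with unequal parameters.

## Appendix A. Proofs of the lemmas

*Proof of Lemma 1.* We follow the argument of Ling (2026), in the capping form of Han and Nie (2026), and induct on the total number of atoms. Write $F=\mathbb P(Z>0)$, and note that $R\ge z$. If all $N_j$ are constant, both sides vanish.

Otherwise let $h_j(y)=\mathbb E[(Z-R)\mathbf 1_{\{Z>0\}}\mid N_j=y]$. Then $\mathbb Eh_j(N_j)=0$ and

$$\sum_j\mathbb E[N_jh_j(N_j)]=-\mathbb E[(Z-R)^2;\,Z>0]\le0 .$$

Choose a nonconstant $N_j$ with $\mathbb E[N_jh_j(N_j)]\le0$. The function $y\mapsto\mathbb E[h_j(N_j)\mid N_j\ge y]$ vanishes at the lowest atom. If it were strictly increasing over the atoms, summation by parts would give $\mathbb E[N_jh_j(N_j)]>0$. So some atom $y$, other than the highest, satisfies $h_j(y)\ge\mathbb E[h_j(N_j)\mid N_j>y]$.

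Let $Z'=Z+(N_j-y)^+$, with corresponding quantities $F'$ and $R'$. Its mean is $z+w$, where $w=\mathbb E(N_j-y)^+\le1$. After recentering, it satisfies the hypotheses with fewer atoms. Clearly $F'\ge F$. The choice of $y$ gives $\mathbb E[Z'-R;\,Z'>0]\ge0$, so $R'\ge R$.

The variable $Z+N_j-y$ is independent of $N_j$ and is at most $Z'$. Moreover,

$$(Z')^+-Z^+\le(N_j-y)^+\mathbf 1_{\{Z+N_j-y>0\}}.$$

Hence $F'R'-FR\le wF'$. Equivalently, $F/F'\ge1-v/R$ with $v=w-(R'-R)$. Here $v\le1$, and $v\ge0$ because $F\le F'$. By induction, and since $R'\ge z+w$,

$$-\log F\le\frac v{R-1}+\frac{R'-z-w}{R'-1}\le\frac{v+R'-z-w}{R-1}=\frac{R-z}{R-1}.\qquad∎$$

*Proof of Lemma 2.* Put $M=\alpha+\beta$. For all real $x$,

$$(x-M)\mathbf 1_{\{x>0\}}\le x(x-M)/M .$$

Let $\tau$ be the first $k\ge0$ at which $Z_k=z-\sum_{j\le k}N_j$ is at least $\alpha$. If there is no such $k$, then $Z<M$ and $(Z-M)\mathbf 1_{\{Z>0\}}\le0$.

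Otherwise $Z_\tau\in[\alpha,\beta]$, because $z\le\beta$ and upward steps are at most 1. Conditionally on the path up to $\tau$, the expectation of $Z(Z-M)$ is then at most

$$Z_\tau(Z_\tau-M)+\operatorname{Var}Z\le-\alpha\beta+\operatorname{Var}Z\le0 .$$

Thus $\mathbb E[Z-M;\,Z>0]\le0$, as claimed. ∎

*Proof of Lemma 3.* Write $V=\sum_kV_k$. For a nonnegative, nonincreasing function $\psi$, independence gives

$$\mathbb E[V\psi(V)]\ge\sum_k\mathbb EV_k\;\mathbb E\psi(V-V_k+1)\ge\nu\,\mathbb E\psi(V+1).$$

Taking $\psi(v)=(x+v)^{-j}$ with $x>0$, we obtain

$$\mathbb E(x+V)^{1-j}\ge(x+\nu)\,\mathbb E(x+1+V)^{-j}.$$

Apply this with $(x,j)=(s-2,1)$ and then with $(x,j)=(s-1,2)$. ∎
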